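# On Randomized Lower Bounds for High-Dimensional Least Square Regression with $L_1$-regularization and an $L_1$-Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study least square regression with $L_1$ regularization when the gradient of the loss is $L$-Lipschitz from the $L_1$ norm to itself and a minimizer has Euclidean norm at most $D$. We prove that in dimension $d\ge(2n)^{Cn}$, with $C$ an absolute constant, every randomized algorithm using $n$ exact gradients has worst-case error $\Omega(LD^2/n^2)$. The accelerated rate is therefore the best dimension-free rate for this class. Earlier randomized lower bounds for quadratics use rotation-invariant matrices and do not control this Lipschitz constant. We use permuted copies of a tridiagonal matrix with a small sparse perturbation instead. The same construction shows that, in sufficiently high dimension and for condition numbers $\kappa\ge3$, no randomized matrix-vector algorithm improves on the worst-case error of Chebyshev iteration by more than a constant factor, even for graph Laplacians plus a positive diagonal.**

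## I. Introduction

The $L_1$ penalty [2] is a standard tool for selecting variables in regression, and large instances are usually solved by gradient methods. Zhang and Sun [1] smooth the penalty, run an accelerated scheme that evaluates the exact gradient of the expected loss, and state a rate $O(\ln n/\sqrt n)$. With the same gradients, the accelerated proximal method [3] reaches $O(1/n^2)$.

The analysis in [1] has an unusual feature. Smoothness of the smoothed penalty is verified with the $L_1$ norm on *both* sides of the Lipschitz inequality. For a quadratic loss, this inequality says that the Hessian has bounded absolute row sums, as happens when the correlations of each standardized feature with the others are summable. This is more restrictive than Euclidean smoothness, so one may ask whether it permits a rate better than $1/n^2$. Such gains do occur when the *radius* is measured in the $L_1$ norm, where quadratics can be minimized at the rate $1/n^3$ [10], [11].

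The known lower bounds for quadratics are of two kinds, and neither answers the question. Nesterov's tridiagonal example [4] has bounded row sums, but it only constrains methods that stay in the span of past gradients. An unrestricted method reads off a tridiagonal matrix from three products. Bounds for unrestricted methods [5]–[9] hide the matrix by a rotation, which does not preserve row sums.

In this paper we prove that no randomized algorithm has a dimension-free rate better than $1/n^2$ under the $L_1$ condition. The bound needs dimension $\exp(O(n\ln(2n)))$, and it allows exact real arithmetic and unlimited computation. For deterministic algorithms, dimension $O(n^2)$ is enough.

The proof hides a matrix without rotating it. We take many copies of a path, shuffle their vertices layer by layer, and add small random weights on a fixed expander graph. Whatever the queries are, a slight change of these weights exactly cancels any rewiring among vertices that were queried in nearly the same way, apart from a few exceptional vertices. As a result, information moves along the paths by only one layer per round.

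Section II gives the construction and the results. Section III compares them with earlier work. The proofs are in the Appendix.

## II. The Lower Bound

The objective function is

$$f(\theta)=g(\theta)+\|\theta\|_1,\qquad g(\theta)=\tfrac12\mathbb E[(y-\langle\theta,x\rangle)^2].\tag{1}$$

Let $H=\mathbb E[xx^\top]$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{1\to1}$ for the largest absolute column sum, and $\|v\|_A^2=v^\top Av$. We consider problems with the following properties:

(a) $x,\theta\in\mathbb R^d$ and $y\in\mathbb R$.

(b) The distribution of $(x,y)$ has finite support.

(c) $\|\nabla g(\theta)-\nabla g(\vartheta)\|_1\le L\|\theta-\vartheta\|_1$ for all $\theta,\vartheta$, that is, $\|H\|_{1\to1}\le L$.

(d) $f$ has a minimizer $\theta^*$ with $\|\theta^*\|\le D$.

By (b), the second moments required in [1] are finite. We do not impose the identity $\mathbb E[(y-\langle\theta^*,x\rangle)x]=0$ used there. Its left side is a subgradient of $\|\cdot\|_1$ at $\theta^*$, so the identity forces $\theta^*=0$.

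For $1\le n\le r$, an *$(n,r)$-algorithm* makes at most $r$ queries in $n$ rounds. Its queries and output are arbitrary measurable functions of a random seed and the answers from earlier rounds. The usual sequential model is $r=n$. For problem (1), a query $\theta$ returns $\nabla g(\theta)$, and the algorithm may also use any prescribed finite number of independent samples. For a matrix problem, a query $v$ returns the product of the matrix with $v$.

### A. The hard matrix

Fix $0<\varepsilon<1$ and an even integer $m$, and put $N=n+2$ and $d=Nm$. Let $T$ be a symmetric tridiagonal $N\times N$ matrix with off-diagonal entries in $[-1,1]$. Set

$$\gamma=\frac{\varepsilon}{2N},\quad R=\frac{2rN}{\gamma},\quad \mu=\frac1{16R^2},\quad K=2\lceil2\mu^{-2}\ln(4d)\rceil,\quad \zeta=\sqrt{6\ln d}.\tag{2}$$

**Construction 1** The perturbed system of paths.

1: Split the coordinates into $N$ layers of size $m$. Fix signs $b_p\in\{\pm1\}$ on the vertices $p$ of layer 1, with $\sum_pb_p=0$.

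2: Fix a simple $K$-regular graph on all $d$ coordinates whose adjacency matrix $G$ satisfies

$$\|G-(K/d)\mathbf 1\mathbf 1^\top\|\le\mu K.\tag{3}$$

3: For $1\le i<N$, draw independent uniform bijections $\pi_i$ from layer $i$ to layer $i+1$. We call $\pi_i$ *link $i$*. Each $p$ in layer 1 starts a path $p_1=p$, $p_{i+1}=\pi_i(p_i)$. Let $T_\pi$ be the $d\times d$ matrix that acts as $T$ on each path.

4: Draw an independent $z_e\sim N(0,1)$ for each edge $e=\{j,k\}$ of $G$, and put $W_{jk}=W_{kj}=\frac{\varepsilon}{2K}(1+z_e/\zeta)$. All other entries of $W$ are zero.

5: Return $T_\pi-W$.

Only $\pi$ and $z$ are hidden from the algorithm. On the event $\mathcal G=\{\max_e|z_e|\le\zeta\}$, the matrix $W$ is nonnegative with row sums at most $\varepsilon$.

We next describe the rewirings that $W$ conceals. Let $a$ be a labelling of the coordinates by $\{0,1,\dots,q\}$. The *colour* of the edge $(j,\pi_i(j))$ is the pair $(a(j),a(\pi_i(j)))$. The edge is *frozen* if its colour contains $0$. We call $\pi$ and $\pi'$ *$(a,i)$-equivalent* if

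- they agree outside link $i$,
- they have the same frozen edges in link $i$, and
- the link-$i$ edge at each vertex of layers $i$ and $i+1$ has the same colour in both.

Within an equivalence class, each unfrozen colour joins a fixed subset of layer $i$ to a fixed subset of layer $i+1$ by an arbitrary bijection. The following lemma is proved in Appendix A.

**Lemma 2.1:** Suppose (3) holds, let $0<h\le1$, and put $q=\lfloor(5\sqrt R/h)^r\rfloor$. Every $V\in\mathbb R^{d\times r}$ has a labelling $a$, depending measurably on $V$, with at most $\gamma m$ zeros and the following property. Whenever $\pi$ and $\pi'$ are $(a,i)$-equivalent, there is a symmetric $\Delta$ supported on the edges of $G$ with

$$\Delta V=(T_\pi-T_{\pi'})V,\qquad\|\Delta\|_F\le3h\sqrt m.\tag{4}$$

The equality in (4) is exact and $V$ is arbitrary. This is what allows us to treat queries of unlimited precision. Appendix B derives the next theorem from it.

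**Theorem 2.2:** There is an absolute constant $C_0$ such that the following holds when $m\ge(2r/\varepsilon)^{C_0r}$. A graph satisfying (3) exists, and $\mathbb P(\mathcal G)\ge1/2$. Let any $(n,r)$-algorithm query $T_\pi-W$ and output a sign $\psi(k)$ for each vertex $k$ of layer $N$. Then, conditionally on $\mathcal G$, with probability at least $1-\varepsilon$,

$$\Big|\sum_pb_p\,\psi(p_N)\Big|\le\varepsilon m.\tag{5}$$

After $n$ rounds, the signs at the far ends of the paths are thus predicted hardly better than by guessing. The size of $m$ is necessary for this conclusion (see Appendix D).

**Proposition 2.3:** Suppose that $|T_{i,i+1}|=1$ for all $i$, that $\varepsilon\le1/4$, and that $m\le\lfloor1/(2\varepsilon)\rfloor^{\lfloor r/3\rfloor}$. Then one round of $r$ products with $T_\pi-W$ determines $\pi$, for every $W$ with absolute row sums at most $\varepsilon$.

For $r\ge3$ and $\varepsilon\le1/(4r)$, both results place the threshold for such $T$ at $\ln m=\Theta(r\ln(1/\varepsilon))$.

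### B. The Convergence Rate

We now state the main result. Its proof is in Appendix C.

**Theorem 2.4:** There is an absolute constant $C$ such that the following holds for all $L,D>0$, $1\le n\le r$ and $d\ge(2r)^{Cr}$. For every randomized $(n,r)$-algorithm there is a problem satisfying (a)–(d) on which its output $\hat\theta$ obeys

$$f(\hat\theta)-f(\theta^*)\ge\frac{LD^2}{8000\,(n+2)^2}\tag{6}$$

with probability at least $0.98$. The Hessian of this problem is diagonally dominant, has nonpositive off-diagonal entries, and has at most $(2r)^C$ nonzero entries per row.

Since $\|H\|\le\|H\|_{1\to1}$, the method of [3], started at $0$, has error at most $2LD^2/(n+1)^2$ after $n$ gradients. In these dimensions the minimax expected error is therefore $\Theta(LD^2/n^2)$. The penalty is known to the algorithm, so (6) covers every way of smoothing it.

Another choice of parameters gives a result for linear systems, also proved in Appendix C.

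**Corollary 2.5:** Let $\kappa\ge3$, $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $n\ge1$. There are a dimension $d=\exp(O(n(n+\ln\kappa)))$ and a vector $c\in\mathbb R^d$ with the following property. For every randomized algorithm using $n$ products, there is a matrix $A$ of condition number at most $\kappa$, equal to a weighted graph Laplacian plus a positive diagonal, on which its output $\hat w$ obeys

$$\|\hat w-A^{-1}c\|_A\ge\tfrac15\rho^{\,n+1}\|A^{-1}c\|_A$$

with probability at least $0.99$.

Given the spectral interval, Chebyshev iteration attains the factor $2\rho^{n+1}$ with $n$ products. The two bounds differ by a factor of ten in the error.

Deterministic algorithms fail in much smaller dimension, by a simpler argument given in Appendix D.

**Proposition 2.6:** Let $d\ge2(n+2)^2$. For every deterministic algorithm using $n$ gradients there is a problem satisfying (a)–(d) on which $f(\hat\theta)-f(\theta^*)\ge LD^2/(168(n+2)^2)$, with probability at least $0.99$ over the samples.

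## III. Comparisons with related work

The bounds in [1] are expressed through $M\ge\mathbb E\|x\|^2$. Condition (c) imposes on the loss the inequality that [1] verifies for the smoothed penalty. It is a different hypothesis from a bound on $M$, and our results concern $L$ only. They identify the best dimension-free rate under (c), however samples are stored or steps are chosen.

The closest results are the randomized matrix-vector lower bounds of Simchowitz [6], Braverman et al. [7], Dereziński, Epperly and Meyer [8], and Shamir [9]. In particular, [8] proves that $\Omega(\sqrt\kappa\ln(1/\epsilon))$ products are needed to reach relative residual $\epsilon$ on general positive definite systems. These works use Gaussian ensembles or random rotations and control the spectral norm.

One can pass from their bounds to (c) through $\|H\|_{1\to1}\le\sqrt d\,\|H\|$, which is tight in order for square Wishart matrices. A hard instance needs $d\ge n$, so this route gives at most $LD^2/n^{5/2}$. Theorem 2.4 gains the missing factor $\sqrt n$, and Corollary 2.5 establishes the Chebyshev rate within the class of diagonally dominant matrices.

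The cost is a much larger dimension. Proposition 2.3 shows that our construction needs it, and we do not claim (6) for randomized algorithms in smaller dimension.

The lower bounds of Guzmán and Nemirovski [12] measure gradients in the dual norm, which for $L_1$ is a weaker requirement than (c). Their hard functions, like those of Woodworth and Srebro [13], are not quadratic.

Several ingredients come from other areas. The matrix $T_\pi$ is a random lift of a path [14], and losing one link per round is the pattern of pointer chasing arguments [15]. Gaussian perturbations limit the information in exact measurements in the sparse recovery bounds of Price and Woodruff [16]. Step 1 of Appendix A is the reweighting lemma of Cohen et al. [17], and Step 3 is related to the expander estimates used for matrix completion in [18]. The graph $G$ is a random Cayley graph as in [19]. Proposition 2.6 adapts the resisting oracle of [5]. The new steps are the exact cancellation (4) for arbitrary queries and its use in the round-by-round argument.

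## Appendix

### A. Proof of Lemma 2.1

**Proof** *Step 1: reweighting.* Let $v_j^\top$ be the rows of $V$. For $\tau>0$, maximize $\sum_j\omega_j$ over the nonempty compact set of $\omega\in[0,1]^d$ satisfying

$$\omega_j\,v_j^\top\Big(\tau I+\sum_i\omega_iv_iv_i^\top\Big)^{-1}v_j\le R/d\qquad\text{for all }j.$$

Raising $\omega_j$ relaxes all other constraints, so constraint $j$ is tight whenever $\omega_j<1$. The left sides sum to at most $r$. Hence at most $rd/R=\gamma m/2$ weights differ from 1. Letting $\tau\to0$ along a subsequence gives weights with the same property and

$$\omega_jv_jv_j^\top\preceq\frac Rd\sum_i\omega_iv_iv_i^\top\qquad\text{for all }j.$$

Put $\Omega=\operatorname{diag}(\sqrt{\omega_j})$. Choose $U$ with at most $r$ columns, the same column space as $\Omega V$, and $U^\top U=dI$. By the last display, its rows $u_j^\top$ satisfy $\|u_j\|^2\le R$. If $\Omega V=0$, then $U$ has no columns and the statements about $U$ below are trivial.

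*Step 2: removing poorly covered vertices.* Write $j\sim i$ for adjacency in $G$. Applying (3) to each entry of the matrices $u_ju_j^\top$ gives

$$\sum_i\Big\|\frac1K\sum_{j\sim i}u_ju_j^\top-I\Big\|_F^2\le\mu^2\sum_j\|u_j\|^4\le\mu^2R^2d.$$

Let $B_0$ be the set of $i$ for which $\sum_{j\sim i}u_ju_j^\top\succeq\frac{3K}4I$ fails. Then $|B_0|\le16\mu^2R^2d=d/(16R^2)$.

Start from $B=B_0$ and add, one at a time, any vertex with more than $K/(4R)$ neighbours in $B$. If $B_0$ is empty, nothing is added. Otherwise, if $|B|$ reached $2|B_0|$, counting internal edges and using (3) would give

$$\frac{K|B|}{4R}<\mathbf 1_B^\top G\mathbf 1_B\le K|B|\Big(\frac{|B|}d+\mu\Big)\le\frac{3K|B|}{16R^2},$$

which is impossible. The process therefore stops with $|B|\le d/(8R^2)\le\gamma m/2$. The complement $S$ of $B$ satisfies

$$\sum_{j\in S,\ j\sim i}u_ju_j^\top\succeq\Big(\frac{3K}4-R\cdot\frac K{4R}\Big)I=\frac K2I\qquad(i\in S).\tag{7}$$

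*Step 3: solving for $\Delta$.* Let $\mathcal X$ be the space of matrices $X$ of the same size as $U$ whose rows $x_i^\top$ vanish outside $S$ and for which $U^\top X$ is symmetric. The map $\Phi(\Delta')=\Delta'U$ sends symmetric matrices supported on the edges of $G$ inside $S$ into $\mathcal X$. On those edges, its adjoint has entries $\frac12(\langle x_i,u_j\rangle+\langle x_j,u_i\rangle)$. With $M_i=u_ix_i^\top$,

$$\|\Phi^*X\|_F^2=\frac12\sum_{i\in S}\sum_{j\in S,\,j\sim i}\langle x_i,u_j\rangle^2+\frac12\sum_{i,j}G_{ij}\operatorname{tr}(M_iM_j).$$

By (7), the first term is at least $\frac K4\|X\|_F^2$. By (3),

$$\sum_{i,j}G_{ij}\operatorname{tr}(M_iM_j)\ge\frac Kd\operatorname{tr}\big((U^\top X)^2\big)-\mu K\sum_i\|M_i\|_F^2\ge-\mu KR\|X\|_F^2,$$

where the trace is nonnegative because $U^\top X$ is symmetric. Thus $\|\Phi^*X\|_F^2\ge\frac K8\|X\|_F^2\ge\frac14\|X\|_F^2$. It follows that $\Phi$ maps onto $\mathcal X$ and has a right inverse of norm at most 2.

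*Step 4: the labelling.* Put $a(j)=0$ if $j\in B$ or $\omega_j<1$. This gives at most $\gamma m$ zeros. Using a maximal $h/2$-separated set, partition the ball of radius $\sqrt R$ into cells of diameter at most $h$. By volume comparison there are at most $(1+4\sqrt R/h)^r$ cells, and hence at most $q$. Label each remaining $j$ by the cell containing $u_j$.

Let $\pi,\pi'$ be $(a,i)$-equivalent and put $E=T_\pi-T_{\pi'}$. This symmetric matrix vanishes on all rows and columns labelled $0$. Hence $EU\in\mathcal X$ and $\Omega E\Omega=E$.

The matrix $EU$ has at most $2m$ nonzero rows. Each equals $T_{i,i+1}(u_k-u_{k'})^\top$ for two vertices with the same nonzero label. So $\|EU\|_F\le h\sqrt{2m}$.

Step 3 gives $\Delta'$ with $\Delta'U=EU$ and $\|\Delta'\|_F\le3h\sqrt m$. Then $\Delta'\Omega V=E\Omega V$, and $\Delta=\Omega\Delta'\Omega$ satisfies (4).

Finally, the set of $V$ for which a given labelling has the stated properties is semialgebraic. Taking the first valid labelling in a fixed order makes the choice measurable. ∎

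### B. Proof of Theorem 2.2

**Proof** *Step 1: parameters.* Put

$$s=\frac{\varepsilon}{2K\zeta},\qquad\varphi_0=\zeta\sqrt{dK},\qquad\delta=\frac{\gamma^2m}{32\varphi_0},\qquad h=\frac{s\delta}{3\sqrt m}=\frac{s\gamma^2}{96\,\zeta\sqrt{NK}},$$

and let $q$ be as in Lemma 2.1. Here $s$ is the standard deviation of an edge weight of $W$.

We have $N\le3r$ and $\ln d\le2\ln m$. Each of $R$, $K$ and $1/h$ is therefore bounded by a fixed power of $(2r/\varepsilon)\ln m$. For an absolute constant $c_1$, the inequality $\ln m\le4c_1r\,m^{1/(4c_1r)}$ then gives

$$\max\{K^2,(q+1)^2\}\le\big((2r/\varepsilon)\ln m\big)^{c_1r}\le(8c_1r^2/\varepsilon)^{c_1r}m^{1/4}.$$

For $C_0$ large enough, the right side is at most $\sqrt m$, and also $\gamma\ge m^{-1/8}$. Since $m\ge2^{C_0}$, enlarging $C_0$ ensures

$$K^2\le d/2,\qquad2^{(q+1)^2}e^{-\gamma^2m/16}\le\gamma.\tag{8}$$

To obtain $G$, take the Cayley graph of $\mathbb Z_d$ generated by $K/2$ independent uniform elements and their negatives. These $K$ elements are distinct, and hence nonzero, except with probability at most $K^2/d\le1/2$. Each nontrivial eigenvalue, divided by $K$, is an average of $K/2$ independent centred cosines. By Hoeffding's inequality, (3) fails with probability at most $2(d-1)e^{-K\mu^2/4}<1/2$. So $G$ exists.

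A union bound also gives $\mathbb P(\mathcal G^c)\le dKe^{-\zeta^2/2}\le1/d$.

*Step 2: a measure of progress.* Condition on the seed, so that the algorithm is deterministic. Let $V_t$ contain the queries of the first $t$ rounds, padded with zeros to $r$ columns. Let $a_t$ be its labelling from Lemma 2.1. For $V_0=0$ we take $a_0\equiv1$, which satisfies (4) with $\Delta=0$. Colour the paths by

$$\chi_t(p)=\big(a_t(p_{t+1}),a_t(p_{t+2})\big)\quad(0\le t\le n),\qquad\chi_{n+1}(p)=\psi(p_{n+2}),$$

and define, with the outer sum running over colours,

$$\beta_t=\frac1m\sum_{\chi}\Big|\sum_{p:\,\chi_t(p)=\chi}b_p\Big|.$$

Then $\beta_0=0$, and the left side of (5) is at most $m\beta_{n+1}$. It suffices to prove

$$\mathbb P\big(\mathcal G\cap\{\beta_{t+1}>\beta_t+2\gamma\}\big)\le\gamma\qquad(0\le t\le n).\tag{9}$$

Indeed, since $\mathbb P(\mathcal G)\ge1/2$, (9) gives $\beta_{n+1}\le2N\gamma=\varepsilon$ except with conditional probability at most $2N\gamma=\varepsilon$.

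Fix $t$, and let $Y$ be the answers in the first $t$ rounds. They determine $V_t$ and $a_t$. They also determine $a_{t+1}$ if $t<n$, and $\psi$ if $t=n$. So $\beta_t$ and $\beta_{t+1}$ are functions of $(Y,\pi)$. Call $\pi$ *bad for $Y$* if $\beta_{t+1}>\beta_t+2\gamma$. Below, a *class* is an $(a_t,t+1)$-equivalence class.

*Step 3: few members of a class are bad.* Fix $Y$ and a class, and draw $\pi$ uniformly from the class. Only link $t+1$ varies. Each vertex $j$ of layer $t+1$ therefore carries a fixed sign $b(j)$, that of its path. Each vertex $k$ of layer $t+2$ carries a fixed colour $\chi(k)$, the $\chi_{t+1}$-colour of its path. The value $\beta_t$ is fixed as well. We have

$$m\beta_{t+1}=\max_\phi S_\phi,\qquad S_\phi=\sum_jb(j)\,\phi\big(\chi(\pi_{t+1}(j))\big),$$

where $\phi$ ranges over at most $2^{(q+1)^2}$ sign functions on the colours.

There are at most $\gamma m$ frozen edges, and they contribute a constant of at most $\gamma m$ to $S_\phi$. The other edges form independent uniform bijections $I\to J$, one for each unfrozen $\chi_t$-colour. Such a bijection contributes

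$$2\sum_{k\in J:\ \phi(\chi(k))=1}b(\pi_{t+1}^{-1}(k))-\sum_{j\in I}b(j),$$

whose mean is at most $|\sum_{j\in I}b(j)|$. Hence $\mathbb ES_\phi\le m\beta_t+\gamma m$.

The sum $X$ of $\ell$ values drawn without replacement from a population in $[-1,1]$ satisfies $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\ell/2}$ [20]. So $\mathbb Ee^{\lambda(S_\phi-\mathbb ES_\phi)}\le e^{2\lambda^2m}$. By Chernoff's bound and a union bound over $\phi$, the bad fraction of the class is at most

$$p_0=2^{(q+1)^2}e^{-\gamma^2m/8}.\tag{10}$$

*Step 4: the likelihood is nearly constant on a class.* Define

$$\varphi(Y,\pi)=\min\{\|z\|:(T_\pi-W(z))V_t=Y\},$$

with $\min\emptyset=\infty$. We claim that, given $\pi$, the answers have a density

$$p(Y\mid\pi)=J_0(Y)\exp\big(-\varphi(Y,\pi)^2/2\big),\tag{11}$$

where neither $J_0$ nor the reference measure depends on $\pi$.

To see this, reveal the scalar entries of $Y$ in the order of the queries. Each is an affine function of $z$. Its linear part is determined by the earlier entries, and $\pi$ affects only its constant term. There are two cases.

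- The linear part is outside the span of the earlier linear parts. The entry is then conditionally Gaussian, with a variance that does not depend on $\pi$. Its standardized value is the coordinate of $z$ along the new Gram–Schmidt direction. We use Lebesgue measure for this entry.
- The linear part lies in that span. The entry is then determined by $\pi$ and the earlier entries. We use counting measure on the finitely many values that arise as $\pi$ varies.

If $Y$ is consistent with $\pi$, the squared standardized values sum to the squared norm of the projection of $z$ on the span of all the linear parts. This equals $\varphi(Y,\pi)^2$. If $Y$ is inconsistent with $\pi$, the density is zero. Multiplying the conditional densities proves (11).

Now let $\pi'$ be in the class of $\pi$. By (4), replacing $(\pi,W)$ by $(\pi',W-\Delta)$ leaves the answers unchanged. Therefore

$$\varphi(Y,\pi')\le\varphi(Y,\pi)+3h\sqrt m/s=\varphi(Y,\pi)+\delta.$$

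Since $\delta\le\varphi_0$, whenever $\varphi(Y,\pi)\le\varphi_0$ we obtain

$$p(Y\mid\pi)\le e^{2\varphi_0\delta}p(Y\mid\pi')=e^{\gamma^2m/16}p(Y\mid\pi').$$

Average this over $\pi'$ in the class, sum over the bad $\pi$, and use (10). For every $Y$ this gives

$$\sum_{\pi\text{ bad},\ \varphi(Y,\pi)\le\varphi_0}p(Y\mid\pi)\le e^{\gamma^2m/16}\,p_0\sum_{\pi'}p(Y\mid\pi').$$

On $\mathcal G$, the true pair satisfies $\varphi(Y,\pi)\le\|z\|\le\varphi_0$. Integrating over $Y$ and dividing by the number of choices of $\pi$ bounds the probability in (9) by $e^{\gamma^2m/16}p_0$. By (8), this is at most $\gamma$. ∎

### C. Proofs of Theorem 2.4 and Corollary 2.5

**Proof** *Step 1: a hard linear system.* Let $0<\rho<1$ and $\nu=(1-\rho^2)/\rho$. Let $T$ have off-diagonal entries $-1$, first and last diagonal entries $1/\rho$, and other diagonal entries $\rho+1/\rho$. Direct multiplication gives $(T^{-1})_{ij}=\rho^{|i-j|}/\nu$. By Gershgorin's theorem, the spectrum of $T$ lies in $[(1-\rho)^2/\rho,\ (1+\rho)^2/\rho]$. By the Cauchy–Schwarz inequality,

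$$e^\top Te\ge\nu e_N^2\qquad(e\in\mathbb R^N).\tag{12}$$

Use Construction 1, conditioned on $\mathcal G$, with

$$\varepsilon=\frac{\nu\rho^{2n+2}}{72N}\le\frac1{216}$$

and the least even $m$ allowed by Theorem 2.2. Put $P=2\varepsilon I-W$ and $A=T_\pi+P$. Then $\varepsilon I\preceq P\preceq3\varepsilon I$, and a product with $A$ is equivalent to a product with $T_\pi-W$. The matrix $A$ has nonpositive off-diagonal entries and positive row sums. It is thus a graph Laplacian plus a positive diagonal, and $A^{-1}$ is entrywise nonnegative.

Let $c$ equal $\nu(1+b_p)$ at each vertex $p$ of layer 1 and zero elsewhere. This vector does not depend on $\pi$ or $z$. Put $w^*=A^{-1}c\ge0$ and $w^\circ=T_\pi^{-1}c$. Then $w^\circ_{p_i}=(1+b_p)\rho^{i-1}$, so $\|w^\circ\|^2\le2mN$. Since $A(w^\circ-w^*)=Pw^\circ$ and $A\succeq P$,

$$\|w^\circ-w^*\|_A^2\le\|w^\circ\|_P^2\le6\varepsilon mN=\nu m\rho^{2n+2}/12.\tag{13}$$

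As $A\succeq\varepsilon I$, this also gives $\|w^\circ-w^*\|^2\le6mN$. Together with $A\succeq T_\pi$, we get

$$\|w^*\|^2\le16mN,\qquad\|w^*\|_A^2\le c^\top w^\circ=2\nu m.\tag{14}$$

Given an output $\hat w$, define $\psi(k)=1$ if $\hat w_k\ge\rho^{n+1}$ and $\psi(k)=-1$ otherwise. When (5) holds, at least $m/3$ paths have $\psi(p_N)\ne b_p$. On each of them $|\hat w_{p_N}-w^\circ_{p_N}|\ge\rho^{n+1}$. By (12), $\|\hat w-w^\circ\|_A^2\ge\nu m\rho^{2n+2}/3$. With (13) and the triangle inequality,

$$\|\hat w-w^*\|_A^2\ge\nu m\rho^{2n+2}/12.\tag{15}$$

By Theorem 2.2 and averaging, every $(n,r)$-algorithm satisfies (15) with probability at least $0.99$ on some fixed $A$.

*Step 2: Corollary 2.5.* Take $r=n$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. With $\ell=(1-\rho)^2/\rho$, the spectrum of $A$ lies in $[\ell+\varepsilon,\ \kappa\ell+3\varepsilon]$. Its condition number is at most $\kappa$ because $\kappa\ge3$. By (14) and (15), the relative error is at least $\rho^{n+1}/\sqrt{24}$. Finally, $\ln(1/\varepsilon)=O(n+\ln\kappa)$, which gives the stated dimension.

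*Step 3: passing to regression.* Consider any $A\succeq0$ and $w^*\ge0$ with $\mathbf 1\in\operatorname{range}(A)$, $\|A\|_{1\to1}\le L_0$ and $\|w^*\|\le D_0$. Put

$$H=(L/L_0)A,\qquad\theta^*=(D/D_0)w^*.$$

For $0<\tau<1$, let $x=0$ with probability $1-\tau$. Otherwise let $x$ be $\sqrt{d/\tau}$ times a uniformly chosen column of $H^{1/2}$. Set $y=\langle\theta^*+H^+\mathbf 1,x\rangle$, where $H^+$ is the pseudoinverse. Then $\mathbb E[xx^\top]=H$ and $\nabla g(\theta)=H(\theta-\theta^*)-\mathbf 1$. Since $\theta^*\ge0$,

$$f(\theta)-f(\theta^*)=\tfrac12\|\theta-\theta^*\|_H^2+\|\theta\|_1-\langle\mathbf 1,\theta\rangle\ge\frac{LD^2}{2L_0D_0^2}\Big\|\frac{D_0}D\theta-w^*\Big\|_A^2.\tag{16}$$

So (a)–(d) hold. When $c=Aw^*$ is known, each gradient can be computed from one product with $A$.

Choose $\tau$ so small that all samples are $(0,0)$ with probability at least $0.99$. On that event the algorithm coincides with the matrix algorithm obtained by feeding it zero samples. Larger dimensions are reached by adding coordinates on which $x=0$. These reveal nothing, and nonzero values on them only increase $f$.

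*Step 4: Theorem 2.4.* Take $\rho=1-1/(2n+2)$. Then

$$\rho^{n+1}\ge\tfrac12,\qquad\nu\ge1/N,\qquad\|T\|_{1\to1}\le49/12.\tag{17}$$

We may use $L_0=5$ and $D_0^2=16mN$. The right side of (15) is at least $m/(48N)$. By (16), the error is at least $LD^2/(7680N^2)$ with probability at least $0.98$.

Since $\varepsilon\ge1/(288N^2)$, we have $Nm\le(2r)^{Cr}$ and $K+3\le(2r)^C$ for an absolute constant $C$. Each row of $A$ has at most $K+3$ nonzero entries. ∎

### D. Proofs of Propositions 2.3 and 2.6

**Proof of Proposition 2.3** Let $Q=\lfloor1/(2\varepsilon)\rfloor$, and number the vertices of each layer with $\lfloor r/3\rfloor$ digits in base $Q$. For each digit position and each residue modulo 3, query the vector that holds this digit on the layers with this residue and is zero elsewhere.

If layer $i+1$ has this residue, the answer at a vertex $j$ of layer $i$ is $T_{i,i+1}$ times the digit of $\pi_i(j)$, up to an error of at most $\varepsilon(Q-1)<1/2$. Rounding recovers every digit. ∎

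**Proof of Proposition 2.6** Take $T$ and $\rho$ as in (17), and split $d=2N^2$ coordinates into $N$ blocks of size $2N$.

The section of $[-1,1]^{2N}$ by at most $N$ homogeneous linear equations has a vertex with at least $N$ coordinates equal to $\pm1$. Each block therefore supports a unit vector with entries at most $N^{-1/2}$ in absolute value that is orthogonal to any $N$ given vectors. We choose such a vector $u_i\perp\mathbf 1$ on each block $i$ and put

$$A=\sum_{i,j}T_{ij}u_iu_j^\top+\frac1d\mathbf 1\mathbf 1^\top,\qquad w^*=\sum_i\rho^{i-1}u_i+N^{-1/2}\mathbf 1.$$

Then $w^*\ge0$, $\|w^*\|^2\le3N$, $A\mathbf 1=\mathbf 1$ and $Aw^*=\nu u_1+N^{-1/2}\mathbf 1$. Since $\|u_i\|_1\|u_j\|_\infty\le\sqrt2$, we also have $\|A\|_{1\to1}\le7$.

Fix $u_1$ in advance. After seeing the $k$-th query $v_k$, choose $u_{k+1}$ orthogonal to $\mathbf 1,v_1,\dots,v_k$. All later $u_i$ will also be orthogonal to $v_k$, so $Av_k$ is already determined. At the end, choose $u_N$ orthogonal to $\mathbf 1$, to the $n$ queries and to the output $\hat w$. By (12) and (17),

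$$\|\hat w-w^*\|_A^2\ge\nu\rho^{2n+2}\ge\frac1{4N}.$$

Step 3 of Appendix C, with $L_0=7$ and $D_0^2=3N$, gives the result. ∎
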